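# On the Optimality of Trees Grown by Any Top-Down Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Brutzkus, Daniely and Malach (2019) evaluate a decision tree algorithm by its mean iteration statistical consistency (MIC), the average gap between its error and that of the best tree of the same size. They prove that a variant of ID3 has MIC zero for conjunctions under product distributions, and for two-term read-once DNFs under the uniform distribution. We ask how far such guarantees can extend for *any* algorithm that grows and prunes a tree, whatever its splitting rule and running time.

For two-term read-once DNFs under product distributions, every such algorithm has worst-case MIC at least $(2-\sqrt2)/4$. Over all distributions the optimal worst-case MIC is exactly $1/4$, and conjunctions already force it. Under the uniform distribution, the largest MIC that can be forced over an unbounded range of scales is exactly $1/(2e)$. We also determine both exact values for algorithms that may use $k$ different trees.

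## 1 Introduction

ID3 (Quinlan, 1986) and CART (Breiman et al., 1984) build a tree by repeatedly splitting a leaf. The size of the output is controlled by stopping early or by collapsing subtrees. A single tree therefore has to serve every size budget.

Brutzkus et al. (2019) introduced MIC to measure how well it does so. They proved that TopDown (Kearns and Mansour, 1999) is optimal at every size in two settings. In their experiments on read-once DNFs, its MIC was usually far below $0.01$, and they regarded values above $0.05$ as far from optimal. They conjectured near-optimality for most read-once DNFs under product distributions, and asked about dependent features and other targets.

The benchmark in MIC may choose an unrelated tree at each size, while ID3 may not. A large MIC can thus come from a poor splitting rule, or from the need to use one tree for all sizes. A better rule, lookahead or more computation can address only the first cause.

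In this work we measure the second. For algorithms that use one tree, the best achievable worst-case MIC is as follows.

| Target | Distribution | Best worst-case MIC | Source |
|---|---|---|---|
| Conjunction | Product | $0$ | Brutzkus et al. |
| Two-term read-once DNF | Uniform | $0$ | Brutzkus et al. |
| Conjunction, or any function | Arbitrary | exactly $1/4$ | Theorem 5.1 |
| Two-term read-once DNF | Product | at least $(2-\sqrt2)/4\approx0.146$ | Theorem 6.1 |
| Any function | Uniform | $1/(2e)\approx0.184$, apart from boundedly many scales | Corollary 7.2 |

So the first theorem of Brutzkus et al. fails as badly as possible without independence. The common generalization of their two theorems fails for every splitting rule. Our lower bounds are unconditional, and they persist when the algorithm's tree may be polynomially larger than the benchmark.

With $k$ trees, the constant $1/4$ becomes $1/(2k+2)$. The constant $1/(2e)$ becomes

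$$\gamma_k=\tfrac12e^{-L_k},\qquad\text{where } L_0=0,\quad L_{i+1}=L_i+e^{-L_i}. \tag{1}$$

For example, $\gamma_2\approx0.127$ and $\gamma_3\approx0.099$. No fixed number of trees gives vanishing MIC on read-once DNFs under product distributions (Theorem 6.2).

## 2 Related Work

The closest work is Brutzkus et al. (2019), whose metric and model we use. Earlier, Fiat and Pechyony (2004) showed that ID3 builds a smallest exact tree for read-once DNFs under the uniform distribution.

Later analyses of top-down algorithms concern particular splitting rules. Blanc et al. (2020a) prove superpolynomial size lower bounds for influence-based and impurity-based rules. Blanc et al. (2020b) give monotone targets for which a tree of size $s$ has error $0.01$, while impurity-based rules still have error $0.49$ at size $s^{\tilde\Omega(\log s)}$. Blanc et al. (2021) treat smoothed distributions, and Soltani Moakhar et al. (2026) extend the guarantees for influence to product distributions. These results do not bound the performance of the best possible rule. Indeed, Theorem 5.1 shows that a gap of $0.48$ is always avoidable. Hardness results such as Koch et al. (2023) cover all efficient algorithms, but rest on complexity assumptions.

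Bertsimas et al. (2019) study models built in steps, including trees built split by split, and discuss the tension between good intermediate and good final models. Nested solutions have a worst-case theory in facility location (Mettu and Plaxton, 2003; Chrobak et al., 2006). We know of no earlier determination of the error that nesting costs for decision trees.

We borrow two ideas. Bergemann and Schlag (2008) show that a seller facing an unknown valuation in $[0,1]$ has minimax regret $1/e$, attained by a random price $\theta$ with density $1/\theta$. Section 7 reduces tree growing to this game and back, and uses their price distribution. The target in that section is modeled on the problem of stopping at the last success (Bruss, 2000), with the standard device of hiding bits behind parities.

## 3 Preliminaries

**Distributional Assumptions:** A distribution $\mathcal D$ on $\{0,1\}^n\times\{0,1\}$ is always realizable by a target $f$. As in Brutzkus et al., algorithms have exact access to $\mathcal D$.

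**Decision Trees:** Internal nodes read single variables, and no variable repeats on a path. The value $1$ leads to the right child. The *right-path* is the path of the all-ones input. We write $|T|$ for the number of internal nodes and $p(u)$ for the probability of reaching node $u$.

Leaves carry majority labels. The error of $T$ is $E(T)$, and its *advantage* is $\mathrm{adv}(T)=1-2E(T)\in[0,1]$. Splitting a leaf never increases the error. Let

$$OPT(t)=\min_{|T|\le t}E(T),\qquad \mathrm{adv}^*(t)=1-2\,OPT(t).$$

A *pruning* of $T$ is obtained by replacing some subtrees with leaves.

**Algorithms:** An algorithm $\mathcal A$ returns a tree $\mathcal A(\mathcal D,t)$ with at most $t$ internal nodes. It is a *$k$-tree algorithm* if, for each $\mathcal D$, there are $k$ trees such that every output is a pruning of one of them.

TopDown, BestFirst and CART with cost-complexity pruning are one-tree algorithms. So is any method that makes one split per iteration without knowing when it will be stopped. Our upper bounds use methods of this kind that switch to a new tree at most $k-1$ times. They use optimal trees as components, and we do not claim that they are efficient.

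## 4 Lower Bounds on Mean Iteration Statistical Consistency

Following Brutzkus et al., define

$$\epsilon_t=E(\mathcal A(\mathcal D,t))-OPT(t),\qquad m^{\mathcal A}_{\mathcal D}(t^*)=\frac1{t^*}\sum_{t=1}^{t^*}\epsilon_t .$$

Our constructions have a scale parameter $d\to\infty$. All $o(1)$ terms refer to this limit and are uniform over trees.

**Definition 4.1.** Distributions $(\mathcal D_d)$ *force a gap $\gamma$ on $k$ trees, with exponent $\rho>1$,* if the following holds for all large $d$. For any $k$ trees there is $t\ge d$ such that every pruning $P$ of any of them with $|P|\le t^\rho$ satisfies
$$E(P)\ge OPT(t)+\gamma-o(1).$$

**Lemma 4.2.** *In this case, for every $k$-tree algorithm $\mathcal A$ there is $t\ge d$ such that $m^{\mathcal A}_{\mathcal D_d}(t^*)\ge\gamma-o(1)$ for all $t^*\in[t\ln t,\;t^\rho]$.*

*Proof.* For $t\le s\le t^\rho$ we have $OPT(s)\le OPT(t)$, so $\epsilon_s\ge\gamma-o(1)$. The earlier iterations have $\epsilon_s\ge0$ and form at most a $1/\ln t$ fraction of the average. ∎

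Two of our constructions offer predictors of increasing size and of increasing values $v_0<\dots<v_K$. A tree can afford only one predictor on each input, so it must divide the probability mass among them. The next lemma, proved in Appendix A, limits what $k$ such divisions can achieve.

**Lemma 4.3.** *Let $0<\beta<1$, $K=\lfloor L_k/\beta\rfloor+k+1$ and $v_j=(1-\beta)^{K-j}$. Call $\alpha=(\alpha_0,\dots,\alpha_K)$ an allocation if it is nonnegative with sum at most $1$, and let $Y_j(\alpha)=\sum_{i\le j}\alpha_iv_i$. For any $k$ allocations, there is $j\in[K]$ at which all of them satisfy $Y_j(\alpha)<v_j-v_0$.*

## 5 Conjunctions and Arbitrary Distributions

In this section we find the exact minimax value of MIC when the features may be dependent.

### 5.1 Setup and Additional Notations

Let $K=k+1$. There are $K$ blocks of variables, and block $j$ has size $d^j$. Draw a uniform label $y$ and an independent uniform *type* $\tau\in[K]$. Given these, draw the blocks independently:

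- If $j\ge\tau$, block $j$ is *clean*. It is all ones when $y=1$. When $y=0$, it has a single zero at a uniform position.
- If $j<\tau$, block $j$ is *noisy*. Its variables are independently zero with probability $d^{-1/2}$.

Block $K$ is always clean, so the label is the conjunction of its variables.

Let $Q_j(P)$ be the expected number of block-$j$ variables that $P$ reads on a positive example of type $j$. A tree *serves level $j$* if it has a pruning $P$ with $|P|\le d^{j+1/4}$ and $Q_j(P)>2d^{j-1/4}$.

### 5.2 Main Result

**Theorem 5.1.** *For every $k\ge1$, with the infimum taken over $k$-tree algorithms,*
$$\inf_{\mathcal A}\ \sup_{\mathcal D,\,t^*}\ m^{\mathcal A}_{\mathcal D}(t^*)=\frac1{2(k+1)}.$$
*The conjunctions above force this gap on $k$ trees, with exponent $1+1/(4K)$.*

To profit from block $j$, a tree must read many of its variables on the right-path. This scatters the examples of higher types over too many nodes for them to be handled later. The following lemmas make this precise, and are proved in Appendix B.

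**Lemma 5.2.** *If $|P|\le d^{j+1/4}$, then $\mathrm{adv}(P)\le\frac{j-1}K+d^{-j}Q_j(P)+d^{-3/4}$.*

**Lemma 5.3.** *For large $d$, every tree serves at most one level.*

*Proof of Theorem 5.1.* The conjunction of block $j$ is correct on types at most $j$ and independent of the label on the others. Hence $\mathrm{adv}^*(d^j)\ge j/K$.

Given $k$ trees, Lemma 5.3 provides a level $j$ that none of them serves. Take $t=d^j$, so that $t^{1+1/(4K)}\le d^{j+1/4}$. By Lemma 5.2, their prunings of at most this size have advantage at most $(j-1)/K+o(1)$. This is a gap of $1/(2K)$ in error, and Lemma 4.2 gives the lower bound.

For the upper bound, take any $\mathcal D$ and put $h=1/(2K)$. For $j\in[k]$, let $R_j$ be a smallest tree with error at most $\frac12-jh$. Begin by growing $R_1$, and switch to $R_j$ once the budget reaches $|R_j|$.

At budget $t$, let $j$ be the largest index with $|R_j|\le t$, or $0$ if there is none. The output has error at most $\frac12-jh$. Also $OPT(t)\ge\frac12-(j+1)h$. This follows from minimality of $R_{j+1}$ when $j<k$, and the right side is zero when $j=k$. Thus $\epsilon_t\le h$ for every $t$. ∎

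## 6 Read-Once DNFs and Product Distributions

We now turn to the class studied by Brutzkus et al. With one term, they show that MIC zero is achievable. We show that a second term forces a constant gap.

### 6.1 Setup and Additional Notations

Let $\gamma=(2-\sqrt2)/4$, which satisfies $(\frac12-\gamma)(1-4\gamma)=\gamma$. Put $a=\gamma$ and $b=2\gamma$. Let $\varphi=(1+\sqrt5)/2$ and $D=\lceil d^\varphi\rceil$.

The target is $f=A\vee B$. The term $A$ has $d$ variables, each Bernoulli$(a^{1/d})$. The term $B$ has $D$ other variables, each Bernoulli$(b^{1/D})$. Thus $\Pr[A]=a$ and $\Pr[B]=b$. A variable of $A$ is zero with probability at most $2/d$, and a variable of $B$ with probability at most $2/D$.

If a right-path node $u$ is reached after reading $i$ variables of $A$ and $j$ variables of $B$, set
$$\bar a(u)=a^{i/d}-a,\qquad \bar b(u)=b^{j/D}-b.$$
For an internal right-path node $u$ with right child $u'$, define the cost
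$$c(u)=(\bar a(u)-\bar a(u'))\min(b,\bar b(u))+(\bar b(u)-\bar b(u'))\min(a,\bar a(u)).$$
For the leaf that ends the right-path, define $c=\min(\bar a\bar b,\ b\bar a+a\bar b+ab)$.

### 6.2 Main Result

**Theorem 6.1.** *These two-term read-once DNFs force a gap $(2-\sqrt2)/4$ on one tree, with any exponent $1<\rho<\varphi$.*

**Theorem 6.2.** *For every $k$, there are read-once DNFs with $O(k)$ terms, under product distributions, that force a positive gap on $k$ trees with some exponent $\rho>1$.*

Theorem 6.2 is proved in Appendix C, together with the following lemma. The lemma bounds the error of a tree of size $o(dD)$ in terms of its right-path alone.

**Lemma 6.3.** *Let $P$ be any tree.*

1. *$E(P)\ge\sum_uc(u)-4|P|/(dD)$, where $u$ ranges over the right-path of $P$.*
2. *The costs from any right-path node $u$ onward sum to at least $V(u)=\min\big(b\,\bar a(u),\ a\,\bar b(u),\ \bar a(u)\bar b(u)\big)$.*

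*Proof of Theorem 6.1.* Predicting by a single term gives
$$OPT(d)\le(1-a)b,\qquad OPT(D)\le(1-b)a.$$
Since $\rho<\varphi$ and $\varphi(\varphi-1)=1$, we have $d^\rho=o(D)$ and $D^\rho=o(dD)$.

Fix a tree $T$. Let $w$ be its right-path node at depth $\lfloor d^\rho\rfloor$, or its last right-path node if the path is shorter. From the root down to $w$ we have $\bar b=1-b-o(1)>b$. Put $\mu=1-a-\bar a(w)$.

*Case 1: $\mu\le\frac12$.* Let $P$ be a pruning with $|P|\le d^\rho$. Its right-path ends at or above $w$, at a node with $\bar a\ge\frac12-a$. By part 1 of Lemma 6.3,
$$
\begin{aligned}
E(P)&\ge(1-a-\bar a)b+\min\big(\bar a(1-b),\ b\bar a+a\big)-o(1)\\
&=(1-a)b+\min\big(\bar a(1-2b),\ a\big)-o(1)\\
&\ge OPT(d)+\gamma-o(1).
\end{aligned}
$$

*Case 2: $\mu>\frac12$.* Let $P$ be a pruning with $|P|\le D^\rho$. If necessary, extend its right-path down to $w$. This does not increase the error and keeps the size $o(dD)$. The nodes above $w$ cost at least $\mu b$ in total. Both parts of the lemma now give
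$$
\begin{aligned}
E(P)&\ge\mu b+\min\big(b(1-a-\mu),\ a(1-b)\big)-o(1)\\
&=(1-b)a+\min(b-a,\ \mu b)-o(1)\\
&\ge OPT(D)+\gamma-o(1).\qquad∎
\end{aligned}
$$

## 7 General Targets and Uniform Distribution

Under the uniform distribution, a tree can cheaply divide the inputs into small cells and aim at a different size budget in each. We show that this lowers the gap to the constant $\gamma_k$ of (1), and that no method lowers it further.

### 7.1 Setup and Additional Notations

Fix a large integer $g$, put $\beta=2^{-g}$, and take $K$ and $v_j$ from Lemma 4.3. As $g\to\infty$ we have $v_0\to e^{-L_k}=2\gamma_k$, so we may assume $\beta\le v_0$. Let $w_j=(4g)^jd$ and $M=w_{K+1}$. The variables are uniform and form disjoint blocks:

- For each $j\in[K]$ there are $g$ *selector blocks* of size $w_j$. Let $r_j=1$ if all of them have odd parity, and $r_j=0$ otherwise. The $r_j$ are independent Bernoulli$(\beta)$ bits.
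- There are $K+1$ *data blocks* $X_0,\dots,X_K$, each of size $M$.

Set $r_0=1$ and $J=\max\{j:r_j=1\}$. The target is the parity of $X_J$. Finally, put
$$t_j=2^{M+w_{j+1}/2},\qquad \rho=1+\frac{w_1}{8M}.$$
The exponent $\rho$ does not depend on $d$, and $t_j^\rho\le2^{M+3w_{j+1}/4}$ for $0\le j\le K$.

### 7.2 Main Result

**Theorem 7.1.** *Fix $k\ge1$ and $0<\delta<\frac12$. Under the uniform distribution:*

1. *For large $g$, the targets above force a gap $\gamma_k-\delta$ on $k$ trees, with exponent $\rho>1$.*
2. *There are $C=O(\delta^{-2}\log(1/\delta))$ and a $k$-tree algorithm such that, for every target and every $s$,*
$$E(\mathcal A(\mathcal D,s))\le OPT(\lfloor s/C\rfloor)+\gamma_k+\delta.$$

A gap slightly above $\gamma_k$ thus costs only a constant factor in size, while a gap slightly below it costs a polynomial factor. The same threshold governs MIC itself, with no allowance in size. Call an interval $[2^i,2^{i+1})$ a *scale*.

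**Corollary 7.2.** *Under the uniform distribution, some $k$-tree algorithm satisfies $m^{\mathcal A}_{\mathcal D}(t^*)\le\gamma_k+3\delta$ for every target, for all $t^*$ outside $O(\delta^{-1}\log(1/\delta))$ scales. Conversely, for every $S$ there is a target on which every $k$-tree algorithm has $m^{\mathcal A}_{\mathcal D}(t^*)\ge\gamma_k-2\delta$ throughout $S$ consecutive scales.*

We prove part 1 here. Part 2, the corollary and the next lemma are proved in Appendix D.

At sizes up to $t_K^\rho$, a typical path can afford only one data block. A tree that reads a data block early must choose it without knowing the later selectors. If the choice is wrong, there is no room to read another.

**Lemma 7.3.** *For every tree $T$ there is an allocation $\alpha$ such that, for all $0\le j\le K$, every pruning $P$ of $T$ with $|P|\le t_j^\rho$ has $\mathrm{adv}(P)\le Y_j(\alpha)+o(1)$.*

*Proof of Theorem 7.1, part 1.* Consider the tree that computes $r_1,\dots,r_j$ and then outputs the parity of $X_i$ for the largest $i\le j$ with $r_i=1$. Its depth is
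$$M+g\sum_{l=1}^jw_l\le M+w_{j+1}/2.$$
With probability $v_j$ all later selectors are zero, and the output is correct. Otherwise the output is an unbiased bit independent of the label. Hence $\mathrm{adv}^*(t_j)\ge v_j$.

Given $k$ trees, apply Lemma 4.3 to their allocations from Lemma 7.3. At the resulting level $j$, all their prunings of size at most $t_j^\rho$ have advantage at most $v_j-v_0+o(1)$. The gap in error is $v_0/2$, which exceeds $\gamma_k-\delta$ for large $g$. ∎

## 8 Conclusion

A constant part of worst-case MIC comes from using one tree for all sizes, and no splitting rule removes it. We determined this constant for arbitrary distributions and, up to boundedly many scales, for the uniform distribution. Both results hold for any number of trees.

Several questions remain. For read-once DNFs under product distributions, our bounds leave the one-tree value between $(2-\sqrt2)/4$ and $1/4$. Our DNF examples are worst-case and use biases that tend to $1$, so they are compatible with the conjecture of Brutzkus et al. about most instances. We do not know whether the exceptional scales in Corollary 7.2 can be removed, or what replaces $1/(2e)$ for monotone targets.

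# Supplementary Material

## A Proof of Lemma 4.3

Suppose the lemma fails. Assign each $j\in[K]$ to one allocation with $Y_j\ge v_j-v_0$, and discard allocations that receive no level.

Consider an allocation $\alpha$ that receives $j_1<\dots<j_m$. Set $j_0=0$, $y_0=0$, and $y_l=Y_{j_l}(\alpha)$ for $l\ge1$. Since $v_j$ increases with $j$,
$$1\ge\sum_i\alpha_i\ge\sum_{l=1}^m\frac{y_l-y_{l-1}}{v_{j_l}}=\sum_{l=1}^{m-1}y_l\Big(\frac1{v_{j_l}}-\frac1{v_{j_{l+1}}}\Big)+\frac{y_m}{v_{j_m}}.$$
All coefficients on the right are nonnegative, so we may replace each $y_l$ by its lower bound $v_{j_l}-v_0$. With $\lambda=1-\beta$ and $h_l=j_l-j_{l-1}\ge1$, this gives
$$1\ge\sum_l(1-\lambda^{h_l})=m\beta+\lambda\sum_l(1-\lambda^{h_l-1})\ge m\beta+\lambda(1-\lambda^{j_m-m}).$$
The last step uses $\sum_l(1-q_l)\ge1-\prod_lq_l$ for $q_l\in[0,1]$. Rearranging,
$$m\beta\le\beta+e^{-\beta(j_m-m)}. \tag{2}$$

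Order the allocations by their last assigned level. Let $N_i$ be the number of levels assigned to the first $i$ of them, and put $z_i=\beta N_i$. For the $i$-th allocation, $m=N_i-N_{i-1}$ and $j_m\ge N_i$. Thus (2) yields
$$z_i\le z_{i-1}+e^{-z_{i-1}}+\beta.$$
The map $z\mapsto z+e^{-z}$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. By induction, $z_i\le L_i+i\beta$. Every level is assigned, so $\beta K\le L_k+k\beta$. This contradicts the choice of $K$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.2

The label is uniform and independent of the type, so
$$\mathrm{adv}(P)=\frac1K\sum_{i=1}^K\big(\Pr[P=1\mid y=1,\tau=i]-\Pr[P=1\mid y=0,\tau=i]\big).$$
Generate a negative example of type $i$ from a positive one by planting a uniform zero in each block $l\ge i$. The output changes only if the path of the positive example reads a planted position. A given variable of block $l$ is planted with probability $d^{-l}$, so the blocks $l>j$ contribute probability at most $|P|d^{-j-1}\le d^{-3/4}$.

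Hence each summand with $i>j$ is at most $d^{-3/4}$. The summand with $i=j$ is at most $d^{-j}Q_j(P)+d^{-3/4}$. The remaining $j-1$ summands are at most $1$. ∎

### B.2 Proof of Lemma 5.3

On a positive example of any type, each variable is zero with probability at most $d^{-1/2}$. So each node off the right-path is reached with at most this probability.

Suppose $T$ serves level $j$ through a pruning $P$. The nodes off the right-path contribute at most $d^{j-1/4}$ to $Q_j(P)$. Therefore the set $W$ of internal right-path nodes of $P$ reads more than $d^{j-1/4}\ge d^{3/4}$ variables of block $j$. Also $|W|\le d^{j+1/4}$.

Now let $j'>j$ and take a positive example of type $j'$. Its block $j$ is noisy, so it goes right at every node of $W$ with probability at most $\exp(-d^{1/4})\le d^{-1/2}$. Every node of $T$ outside $W$ is then reached with probability at most $d^{-1/2}$. Any pruning $P'$ with $|P'|\le d^{j'+1/4}$ therefore has
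$$Q_{j'}(P')\le d^{j+1/4}+d^{j'-1/4}\le2d^{j'-1/4}.$$
So $T$ does not serve level $j'$. ∎

## C Proofs for Section 6

### C.1 Proof of Lemma 6.3

*Part 1.* At the leaf ending the right-path, the negative examples have mass $\bar a\bar b$. The positive examples have mass $(\bar a+a)(\bar b+b)-\bar a\bar b$. The error contributed by this leaf is thus exactly its cost.

Let $u$ be an internal right-path node that reads a variable of $A$, and put $\Delta=\bar a(u)-\bar a(u')\le2/d$. Its left child has mass $\Delta(\bar b(u)+b)$, and there $f=B$. Suppose the left subtree has $h$ internal nodes.

Consider the event that this subtree is reached and every variable of $B$ appearing in it equals $1$. Conditioned on this event, the output depends only on variables of $A$, so it is independent of the label. Within the event, the positive mass is $\Delta b$. The negative mass is at least
$$\Delta\big((\bar b(u)+b)\,b^{h/D}-b\big)\ge\Delta\big(\bar b(u)-2h/D\big).$$
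The subtree contributes error at least the smaller of the two masses, which is at least $c(u)-4h/(dD)$. Nodes that read $B$ are symmetric. Summing over the disjoint left subtrees proves the claim.

*Part 2.* At the leaf, $c\ge V$. Since $V=\min\big(\bar a\min(b,\bar b),\ a\bar b\big)$, decreasing $\bar a$ by $\Delta$ decreases $V$ by at most $\Delta\min(b,\bar b)$. The symmetric statement holds for $\bar b$. Hence $V(u)\le c(u)+V(u')$ at every internal right-path node, and the claim follows by induction from the leaf. ∎

### C.2 Proof of Theorem 6.2

Take $K$ and $v_j=2^{j-K}$ from Lemma 4.3 with $\beta=\frac12$. Since $L_k\le k$, we have $K\le3k+1$. Put $\eta=v_0/8$.

Let $f=A_0\vee\dots\vee A_K$, where $A_j$ has $t_j=d^{K+1+j}$ identically distributed variables and is true with probability $\pi_j=\eta v_j$. Then $\pi=\sum_j\pi_j\le2\eta<1$. A variable of $A_j$ is zero with probability $O(1/t_j)$, where the constant depends only on $k$. Set $\rho=1+1/(4K+2)$, so that $t_j^\rho\le t_j\sqrt d$.

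Define the gain of a tree by
$$G(P)=\Pr[f=1]-E(P)=\Pr[P=1,f=1]-\Pr[P=1,f=0].$$
Predicting by $A_j$ has size $t_j$ and gain $\pi_j$.

Let $Z_i$ be the event that the path in $P$ meets a zero of $A_i$. Setting all variables of $A_i$ to $1$ changes the output only on $Z_i$. Therefore
$$\Pr[P=1\mid A_i]\le\Pr[P=1]+\Pr[Z_i]\le\Pr[P=1,f=0]+\pi+\Pr[Z_i].$$
A union bound over the terms, together with $\pi<1$, gives
$$G(P)\le\sum_i\pi_i\Pr[Z_i]+\pi^2.$$

For a tree $T$, let $\alpha_i$ be the probability that its path meets a zero and the first such zero belongs to $A_i$. This is an allocation. Let $P$ be a pruning of $T$ with $|P|\le t_j\sqrt d\le d^{2K+3/2}$.

A leaf whose path contains zeros of two different terms has mass $O(d^{-2K-3})$. Such leaves have total mass $o(1)$, so $\Pr[Z_i]\le\alpha_i+o(1)$. For $i>j$ we also have $\Pr[Z_i]=O(|P|/t_i)=o(1)$. Thus
$$G(P)\le\eta Y_j(\alpha)+4\eta^2+o(1).$$
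Given $k$ trees, take the level $j$ from Lemma 4.3. All their prunings of size at most $t_j^\rho$ have gain at most $\pi_j-\eta v_0+4\eta^2+o(1)$. This forces the gap $\eta v_0-4\eta^2=v_0^2/16>0$. ∎

## D Proofs for Section 7

### D.1 Proof of Lemma 7.3

A block is *complete* at a node if the path to that node reads all its variables. At depth less than $2M$, at most one data block is complete.

Call a node $u$ of $T$ a *commitment* if its depth is less than $2M$, a data block $X_{i(u)}$ is complete at $u$, and no data block is complete at its parent. The *level* of $u$ is the least $l\ge0$ such that its depth is less than $M+w_{l+1}$. This level is at most $K$. Let $\alpha_l$ be the total mass of the commitments of level $l$. No commitment lies below another, so $\alpha$ is an allocation.

The path to a commitment $u$ of level $l$ reads fewer than $w_{l+1}$ selector variables. Every selector block of index greater than $l$ thus has an unread variable. Conditioned on $u$, the bits $r_{l+1},\dots,r_K$ are still independent Bernoulli$(\beta)$.

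If $i(u)\le l$, the event $J=i(u)$ requires all these bits to vanish, which has probability $v_l$. If $i(u)>l$, it requires $r_{i(u)}=1$, which has probability $\beta\le v_l$. In both cases,
$$\Pr[J=i(u)\mid u]\le v_l. \tag{3}$$

Now let $P$ be a pruning with $|P|\le t_j^\rho\le2^{M+3w_{j+1}/4}$. Its advantage is
$$\mathrm{adv}(P)=\sum_{\text{leaves }\ell}p(\ell)\,\big|\mathbb E[(-1)^f\mid\ell]\big|.$$
Leaves of depth at least $M+w_{j+1}$ have total mass at most $2\cdot2^{-w_{j+1}/4}=o(1)$.

Consider any other leaf $\ell$. Conditioned on $\ell$, the selectors are independent of the data, and every incomplete data block has unbiased parity. If no data block is complete, $\ell$ contributes zero. Otherwise $\ell$ lies at or below a commitment $u$ of some level $l\le j$. Only $X_{i(u)}$ is complete there, so $\ell$ contributes $p(\ell)\Pr[J=i(u)\mid\ell]$.

By (3), these leaves at or below $u$ contribute at most $p(u)v_l$ in total. Summing over the commitments gives $\mathrm{adv}(P)\le Y_j(\alpha)+o(1)$. ∎

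### D.2 Proof of Theorem 7.1, Part 2

Let $N$ be the least power of two with $N\ge\delta^{-2}\ln(2/\delta)$, and put $C=2N$. If there are fewer than $\log_2N$ variables, grow the complete tree. Its error is at most $OPT(0)$ throughout, and is zero after $N$ splits. So assume there are at least $\log_2N$ variables. The first $\log_2N$ of them divide the cube into $N$ equal cells.

Put $c=e^{-L_k}=2\gamma_k$ and $u_i=ce^{L_i}$. Then $u_0=c$, $u_k=1$, and by (1),
$$\ln(u_i/u_{i-1})=c/u_{i-1}.$$
Tree $i$ will handle the budgets $t$ with $\mathrm{adv}^*(t)\in[u_{i-1},u_i]$.

*The random threshold.* Fix $i$. Let $\theta$ equal $u_{i-1}$ with probability $1-c/u_{i-1}$, and spread the remaining mass over $[u_{i-1},u_i]$ with density $1/\theta$. The identity above shows that the total mass is $1$. For $a\in[u_{i-1},u_i]$,
$$\mathbb E[\theta\,\mathbf 1\{\theta\le a\}]=(u_{i-1}-c)+(a-u_{i-1})=a-c. \tag{4}$$
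Fix one optimal tree for each size. Let $R_\theta$ be the smallest of them with advantage at least $\theta$.

*The tree.* Draw an independent copy $\theta_z$ for each cell $z$. First make the $N-1$ splits that create the cells. Then, in increasing order of $\theta_z$, grow $R_{\theta_z}$ inside cell $z$, skipping the variables that the cell already fixes.

Let $\mathrm{adv}_z(R)\in[0,1]$ be the advantage of $R$ conditioned on cell $z$, with its leaves relabeled by majority there. Its average over the cells is at least $\mathrm{adv}(R)$. Define
$$Z(a)=\frac1N\sum_z\mathrm{adv}_z(R_{\theta_z})\,\mathbf 1\{\theta_z\le a\}.$$
By (4), $\mathbb EZ(a)\ge a-c$. The summands are independent and lie in $[0,1]$, so Hoeffding's inequality gives
$$\Pr[Z(a)<a-c-\delta]\le e^{-2N\delta^2}\le\delta^2/4.$$
Take a union bound over the at most $2/\delta$ points $u_{i-1},u_{i-1}+\delta,\dots$ in $[u_{i-1},u_i]$. Since $Z$ is nondecreasing, some choice of thresholds satisfies $Z(a)\ge a-c-2\delta$ on the whole interval. Fix this choice as tree $i$.

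*The algorithm.* At iteration $s$, put $t=\lfloor s/C\rfloor$ and $a=\mathrm{adv}^*(t)$. Take the least $i\ge1$ with $a\le u_i$, and output the first $s$ splits of tree $i$, or all of it if it has fewer. The index $i$ is nondecreasing in $s$.

If $t=0$ or $a<c$, every tree satisfies the claimed bound. Otherwise $a\in[u_{i-1},u_i]$. Each cell with $\theta_z\le a$ has $|R_{\theta_z}|\le t$, so all these cells are finished within $N-1+Nt\le s$ splits. The remaining cells have nonnegative advantage. The output therefore has advantage at least $Z(a)\ge a-c-2\delta$, and error at most $OPT(t)+\gamma_k+\delta$. ∎

### D.3 Proof of Corollary 7.2

The converse follows from part 1 of Theorem 7.1 and Lemma 4.2, because the number of scales inside $[t\ln t,t^\rho]$ tends to infinity with $d$.

For the first claim, use the algorithm of part 2. Let $h=\lceil\log_2(C/\delta)\rceil$, and for $i\ge h$ put
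$$\Delta_i=OPT(2^{i-h})-OPT(2^{i+1}).$$
Suppose $t^*\in[2^i,2^{i+1})$. Every $s\in[\delta t^*,t^*]$ has $\lfloor s/C\rfloor\ge2^{i-h}$, and hence $\epsilon_s\le\Delta_i+\gamma_k+\delta$. The earlier iterations add at most $\delta$ to the average. Thus
$$m^{\mathcal A}_{\mathcal D}(t^*)\le\gamma_k+2\delta+\Delta_i.$$
The function $OPT$ is nonincreasing with values in $[0,\frac12]$, so telescoping gives $\sum_{i\ge h}\Delta_i\le(h+1)/2$. At most $(h+1)/(2\delta)$ indices have $\Delta_i>\delta$. Together with the first $h$ scales, this leaves $O(\delta^{-1}\log(1/\delta))$ exceptions. ∎
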